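# When Bounded Sensor Noise Leaves No Error Floor: Safe Learning of Discrete-Time Unknown Systems under Adversarial Incomplete Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for learning dynamics from outputs with bounded noise usually contain an error floor set by the noise bound. We show that instability can remove this floor, even when a causal adversary chooses every measurement error. We consider integrator chains with an unknown twice continuously differentiable nonlinearity, invertible linearizations, one measured output and no process noise. The noise bound and the errors of a prior model and an initial state estimate must be small, but they stay fixed. If the system has one generic unstable operating point, a single safe randomized experiment identifies it, up to a constant sensor offset, on any prescribed compact part of the interior of the safe set. With high probability, the error after $N$ steps is $O(\log\log N/\log N)$. It decays polynomially if that point has exactly one unstable mode. For the full smoothness class on a uniformly hyperbolic range, we prove that a floor is unavoidable exactly when the system is a series connection ending in a stable stage, and that deterministic experiments always leave one.

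**Keywords:** Safe learning, adversarial noise, discrete-time systems, high-order systems, randomized experiments

## 1 Introduction

The safety certificate of a learning-based controller rests on a bound for the model error. Kernel methods supply such bounds when the noise is only known to be bounded [1]. This noise model is attractive because it covers quantization, hysteresis, miscalibration and deliberate tampering.

Yang et al. [2] brought these bounds to high-order systems with one noisy output. They build training data from finite differences and combine kernel ridge regression with an observer. The approach was later extended to sensor networks [3]. In both works, the guaranteed error has a floor set by the noise bound. This agrees with worst-case identification theory for linear systems [4].

Established ways of going below the floor restrict the noise. Random test signals work for linear models when the noise is independent of them [5], [6]. Unstable linear systems can be learned in closed loop from non-causal models and instrumental variables when the noise is independent and Gaussian [7]. Recent results on adversarial disturbances assume that attacks are sparse [8]. None of these covers a sensor error that acts at every step and depends on the state.

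In this paper, we allow such errors and use instability against them. If $z_{t+1}=\Lambda z_t+u_t$ with $|\Lambda|>1$ is kept bounded, then $z_t=-\sum_{j\ge0}\Lambda^{-j-1}u_{t+j}$. A slightly wrong $\Lambda$ also gives a trajectory that fits the measurements. That trajectory, however, depends on random numbers that the controller has not yet drawn. We therefore reject every model whose state anticipates the experiment. This use of private randomness resembles dynamic watermarking [9], which tests the sensors of a known system. Hyperbolicity has also been used to denoise orbits observed with independent noise [10].

Theorem 1 shows that this test identifies a nonparametric system, up to a sensor offset, from one safe trajectory. It assumes small causal noise, accurate prior information and an amplification condition, which holds when there is a generic unstable operating point. Theorem 2 and Corollary 1 determine, on uniformly hyperbolic ranges, exactly when no method can do so. To our knowledge, neither result was known for this noise model.

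## 2 Preliminaries

### 2.1 System Description and Objective

We study the system class of [2],
$$x_i(t+1)=x_i(t)+Tx_{i+1}(t)\ \ (i<n),\qquad x_n(t+1)=f(\mathbf x(t))+u(t),$$
with unknown $f$ and output $y_t=x_1(t)+v_t$.

For any scalar sequence $z$, write $\mathbf z_t=(z_t,\dots,z_{t+n-1})$, with coordinates numbered $0,\dots,n-1$. The symbols $|\cdot|$ and $\|\cdot\|$ denote supremum norms of vectors and sequences, and $\mathbf 1$ is the all-ones vector.

For $z_t=x_1(t)$, we have $\mathbf z_t=S\mathbf x(t)$ with an invertible triangular matrix $S$. With $u_t=T^{n-1}u(t)$, the system becomes
$$z_{t+n}=g(\mathbf z_t)+u_t,\qquad y_t=z_t+v_t,\tag{1}$$
where $g$ is $T^{n-1}f\circ S^{-1}$ plus a known linear function. Safety means that $z_t$ stays in a given compact interval $I$.

**Assumption 1.** The function $g$ belongs to a known class $\mathcal F\subset C^2(\mathbb R^n)$ whose members $h$ satisfy $\sum_i|\partial_ih|\le B$ and $\sum_{i,j}|\partial_i\partial_jh|\le B$. Moreover, $\partial_0g\ne0$ on $I^n$.

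The derivative bounds follow, for example, from a bound on the norm of $f$ in the reproducing kernel Hilbert space of a squared exponential kernel. The last condition makes the linearized dynamics invertible.

**Assumption 2.** A prior model $\mu$ with $|\mu-g|\le\eta$ on $I^n$ is known. The initial state $\mathbf z_0\in I^n$ lies within $\eta$ of a known $\hat{\mathbf z}_0\in I^n$. The noise satisfies $|v_t|\le\bar v\le\eta$.

**Assumption 3.** The random number $\omega_t$ drawn by the controller at time $t$ is independent of $(\mathbf z_0,v_0,\dots,v_t,\omega_0,\dots,\omega_{t-1})$.

The prior may be a kernel model as in [2]. Assumption 3 expresses causality only. The adversary may know the system, the algorithm, the state and all past draws.

A constant sensor offset cannot be detected, because it just relabels the output. We therefore put $h_\beta(\mathbf z)=h(\mathbf z+\beta\mathbf 1)-\beta$. On a compact interval $J$ of length $|J|$, the objective is to drive
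$$\operatorname{err}_J(h,g)=\inf_{|\beta|\le|J|/8}\ \sup_{J^n}|h_\beta-g|$$
to zero, safely and without resets, while $\bar v$ stays fixed.

### 2.2 Amplification of Model Errors

Every sequence $p$ is a trajectory of (1) for a suitable input. The linearization along $p$ is the operator
$$(D_pw)_s=w_{s+n}-\nabla g(\mathbf p_s)\mathbf w_s$$
on $\ell^\infty(\mathbb Z)$. The homogeneous equation $D_pw=0$ reads $\mathbf w_{s+1}=A(\mathbf p_s)\mathbf w_s$, where $A(\cdot)$ is a companion matrix. The first lemma is a standard estimate from shadowing theory [11].

**Lemma 1.** There are $C,\theta>0$ and $\lambda\in(0,1)$, depending only on $\Gamma,B,n$, with the following property. If $\|D_p^{-1}\|\le\Gamma$ and a bounded $w$ satisfies $|(D_pw)_s|\le\theta|\mathbf w_s|+\phi_s$ for all $s$, with $\phi_s\ge0$, then for every $t$,
$$\sup_s\lambda^{|s-t|}|\mathbf w_s|\le C\sup_s\lambda^{|s-t|}\phi_s .$$

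*Proof.* Put $\rho_s=\lambda^{|s-t|}$. Then $|\rho_{s+i}-\rho_s|\le(\lambda^{-n}-1)\rho_{s+i}$ for $0\le i\le n$, and $\rho_s|\mathbf w_s|\le\lambda^{-n}\|\rho w\|$. Hence
$$\|\rho w\|\le\Gamma\|D_p(\rho w)\|\le\Gamma\big[(1+B)(\lambda^{-n}-1)+\theta\lambda^{-n}\big]\|\rho w\|+\Gamma\|\rho\phi\|.$$
Choose $\lambda$ and $\theta$ so that the coefficient of $\|\rho w\|$ on the right is at most $1/2$. ∎

Fix an operating point in the interior of $J$ and, for the analysis only, move it to $0$. Suppose that $A=A(\mathbf 0)$ is hyperbolic, meaning that it has no eigenvalue on the unit circle. Then $D_0$ is invertible. Let $E^s,E^u$ be the stable and unstable subspaces of $A$, and let $k=\dim E^u$.

A *path* is a finite string $\xi$ of points of $J$. The sequence $p^\xi$ carries its entries at times $n,n+1,\dots$ and is zero elsewhere. The path is *regular* if $D_{p^\xi}$ is invertible. It is a *loop* if it ends in $n$ zeros, written $0^n$. Let $E(\xi)$ be the space of those $\mathbf w_0$ whose homogeneous solution along $p^\xi$ is bounded for $s\ge0$.

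**Definition 1.** The system is *amplifying on $J$* if $A$ is hyperbolic and, for any two loops $\xi,\tilde\xi$,
$$\bigcap\{E(\zeta):\ \text{the concatenations }\xi\zeta\text{ and }\tilde\xi\zeta\text{ are regular}\}=\{0\}.$$

Thus every perturbation of the state grows along some continuation. The property can be verified at a single point.

**Lemma 2.** Let Assumption 1 hold, and let $A$ be hyperbolic with $k\ge1$. As $\sigma$ and $\Lambda$ range over its stable and unstable eigenvalues, counted with multiplicity, suppose that the ratios $\sigma/\Lambda$ are distinct and that
$$H_{\sigma\Lambda}:=\sum_{i,j=0}^{n-1}\partial_i\partial_jg(\mathbf 0)\,(\Lambda/\sigma)^i\sigma^j\ne0.$$
Then the system is amplifying on every compact interval $J\subset I$ with $0$ in its interior.

*Proof.* Each $D_{p^\xi}$ is a finite-rank perturbation of $D_0$, so it is invertible if it is injective. Hence, for a loop $\xi$, the path $\xi\zeta$ is regular if $E(\zeta)$ is complementary to the image of $E^u$ after $\xi$. If $k=n$, then $E(\zeta)=\{0\}$ and we are done.

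Otherwise, for small $\zeta$ of length $k(n-k)$, the space $E(\zeta)$ is the graph of a linear map $G(\zeta):E^s\to E^u$ that is $C^1$ in $\zeta$. Let $\psi_\Lambda$ be the left eigenvector with last entry one, and let $\mathbf a_\sigma=(1,\sigma,\dots,\sigma^{n-1})$. The solution starting at $\mathbf a_\sigma+G\mathbf a_\sigma$ is bounded, so variation of constants gives
$$\psi_\Lambda G\mathbf a_\sigma=-\sum_{s\ge0}\Lambda^{-s-1}\big(\nabla g(\mathbf p^\zeta_s)-\nabla g(\mathbf 0)\big)\mathbf w_s .$$
Its derivative with respect to $p^\zeta_l$ at $\zeta=0$ is $-\Lambda^{-1}(\sigma/\Lambda)^lH_{\sigma\Lambda}$. These derivatives form an invertible Vandermonde matrix with rescaled rows. The spaces $E(\zeta)$ therefore fill a neighborhood of $E^s$ in the Grassmannian. Those complementary to two given $k$-planes form a nonempty open set, and no nonzero vector lies in all of them. ∎

These conditions hold on an open dense set of gradients and Hessians at an unstable operating point. This is what we mean by *generic*.

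The next lemma shows that any model error forces a change in the state before the error is encountered.

**Lemma 3.** Let Assumption 1 hold, and let the system be amplifying on $J\subset I$. There are $\Gamma,m_0,c_0>0$ such that every continuous $\delta:J^n\to\mathbb R$ with $\delta(\mathbf 0)=0$ admits a path $\xi$ as follows. Its length is at most $m_0$, $\|D_{p^\xi}^{-1}\|\le\Gamma$, and the bounded solution of
$$(D_{p^\xi}w)_s=\delta(\mathbf p^\xi_s)\tag{2}$$
satisfies $|\mathbf w_0|\ge c_0\max_{J^n}|\delta|$.

*Proof.* Let $\xi$ have length $j\in[n,2n]$, and let $\tilde\xi$ be its last $n$ entries. Definition 1 gives finitely many $\zeta^i$ such that $\xi0^n\zeta^i$ and $\tilde\xi0^n\zeta^i$ are regular and
$$|\mathbf a|\le C\max_i\operatorname{dist}(\mathbf a,E(\zeta^i))\quad\text{for all }\mathbf a\in\mathbb R^n.$$
Regularity is an open condition. By compactness, finitely many such families serve all $\xi$, with uniform $C,\Gamma,m_0$. Let $\bar b$ be the supremum of $|\mathbf w_0|$ in (2) over all the resulting paths.

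Let $\varphi,\tilde\varphi$ solve (2) forward from the zero state along $\xi0^n$ and $\tilde\xi0^n$. Up to times $j+n$ and $2n$ respectively, their states differ from those of the bounded solutions by $O(\bar b)$. From those times on, the two bounded solutions obey the same equation. Thus $\boldsymbol\varphi_{j+n}-\tilde{\boldsymbol\varphi}_{2n}$ lies within $O(\bar b)$ of every $E(\zeta^i)$, and so is itself $O(\bar b)$.

The preceding $n$ steps also follow a common invertible recursion, which gives $\varphi_j-\tilde\varphi_n=O(\bar b)$. Since $\tilde\varphi_n=\delta(\mathbf 0)=0$, we get $\varphi_j=O(\bar b)$. For $\mathbf z\in J^n$, apply this to $\xi=\mathbf z0^{j-n}$ with $j=n,\dots,2n$. Then $\delta(\mathbf z)=\varphi_{2n}-\nabla g(\mathbf z)\boldsymbol\varphi_n=O(\bar b)$. ∎

## 3 Safe Learning under Adversarial Observations

### 3.1 Data Acquisition and Analysis

Put $K=(B+1)^n$ and suppose $2K\eta<|I|$. Let $I_x$ be $I$ shortened by $x$ at both ends. Let $U$ be the least integer exceeding $1+\eta+\sup\{|x-\mu(\mathbf z)|:x\in I,\ \mathbf z\in I^n\}$.

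> **Algorithm 1 (randomized data acquisition).** For $t=0,1,\dots$:
>
> 1. Start from $(y_{t-n+1},\dots,y_t)$ at time $t-n+1$, or from $\hat{\mathbf z}_0$ at time $0$ if $t<n$. Iterate (1) with $\mu$ and the past inputs up to time $t$, clipping all entries to $I$. Call the result $\hat{\mathbf z}_t$.
> 2. Draw $i\ge0$ with probability $2^{-i-1}$, and draw $\omega_t$ uniformly from $2^{-i}\mathbb Z\cap[-U,U]$.
> 3. Apply the input $u_t$ closest to $\omega_t$ for which $\mu(\hat{\mathbf z}_t)+u_t\in I_{K\eta}$.

After $N$ steps, a *candidate* is a pair $(h,z')$ with $h\in\mathcal F$ that satisfies (1) and Assumption 2 for the recorded data. The true pair $(g,z)$ is a candidate.

**Lemma 4.** Every candidate satisfies $z'_t\in I$, $|\mathbf z'_t-\hat{\mathbf z}_t|\le K\eta$ and $|z'_t-z_t|\le2K\eta$. Moreover, $u_t=\omega_t$ whenever $h(\mathbf z'_t)+\omega_t\in I_{2K\eta}$.

*Proof.* Use induction on $t$. Line 1 starts with an error of at most $\eta$. Clipping does not increase it, and each of the at most $n-1$ iterations multiplies the bound by at most $B+1$. Consequently $|\mu(\hat{\mathbf z}_t)-h(\mathbf z'_t)|\le K\eta$. Line 3 gives the remaining claims. ∎

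We now define the test. A *word* $a$ is a finite string of possible draws, with length $|a|$ and probability $P(a)$. Only words with $P(a)\ge1/N$ are used, including the empty word. Their length is at most $M=\lceil\log_2N\rceil$, and there are at most $N(M+1)$ of them. For an interval $Y$ with endpoints in $N^{-1}\mathbb Z$, put
$$\mathcal T(a,Y)=\{t\in[M,N-M]:\ (u_{t-|a|},\dots,u_{t-1})=a,\ \ \hat{\mathbf z}_s\in Y^n\text{ for }t-|a|\le s\le t\}.$$
A time $t$ is *followed by* $a'$ if $(\omega_t,\dots,\omega_{t+|a'|-1})=a'$.

**Definition 2.** A candidate is *accepted* if, for all such $a,a',Y$ and all half-open dyadic cubes $X$ with side in $[1/N,1]$, the set $\mathcal S=\{t\in\mathcal T(a,Y):\mathbf z'_t\in X\}$ satisfies
$$\big|\#\{t\in\mathcal S\text{ followed by }a'\}-P(a')\,\#\mathcal S\big|\le N^{2/3}.\tag{3}$$

The estimator returns any accepted candidate, or $\mu$ if there is none. It does not need to know the operating point.

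**Lemma 5.** Under Assumptions 1–3 and for large $N$, the true pair is accepted with probability at least $1-e^{-N^{1/4}}$.

*Proof.* Whether $t\in\mathcal S$ is decided before $\omega_t$ is drawn. Splitting the times by their residue modulo $M$ therefore writes the difference in (3) as a sum of $M$ martingales, each with at most $N$ increments bounded by one. By Azuma's inequality [12], each exceeds $x$ in modulus with probability at most $2e^{-x^2/(2N)}$. Take $x=N^{2/3}/M$ and sum over the polynomially many distinct tests. ∎

### 3.2 Learning with Performance Guarantee

**Theorem 1.** Let Assumptions 1–3 hold, and let the system be amplifying on a compact interval $J$ in the interior of $I$. There are $\eta_0,\alpha,C_*,N_0>0$, depending only on $g,B,I,J$, such that the following holds for $\eta\le\eta_0$ and $N\ge N_0$.

Algorithm 1 is safe at all times. With probability at least $1-e^{-N^{1/4}}$, an accepted candidate exists, and every accepted candidate satisfies
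$$\operatorname{err}_J(h,g)\le C_*\frac{\log\log N}{\log N},\qquad\text{and}\qquad\operatorname{err}_J(h,g)\le N^{-\alpha}\ \text{ if }k=1.$$
The same constants work if the true system is any other member of $\mathcal F$ satisfying Assumption 2.

*Proof.* By Lemmas 4 and 5, it suffices to bound the error when both $(g,z)$ and $(h,z')$ are accepted. The plan is to show that a model error makes the frequently visited states drift in a fixed direction, which cannot continue in a bounded set. This resembles the drift argument of Benoist and Quint [13].

We choose a large integer $m\ge\max(m_0,n)$, then a small $r>0$, and set $\eta_0=r^2$. The constants $C,c$ and those in $O(\cdot)$ do not depend on $m$ or $r$. The constants $C_m,c_m$ may depend on $m$. Sequences are extended by zero where undefined.

*Step 1: Linearization.* Since $1$ is not an eigenvalue of $A$, the function $x\mapsto g(x\mathbf 1)-x$ has nonzero derivative at $0$. As $|h-g|\le2\eta$ on $I^n$, there is $\beta=O(\eta)$ with $h_\beta(\mathbf 0)=g(\mathbf 0)$. Put
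$$\delta=h_\beta-g,\qquad w=z'-\beta-z,\qquad\Delta=\max_{J^n}|\delta|.$$
Then $w=O(r^2)$ and $\delta=O(r^2)$ on $I^n$, so $\Delta\le r$. The second derivatives are bounded, so difference quotients with step $r$ give $\nabla\delta=O(r)$ on $I^n$. Hence, whenever $\mathbf z\in I^n$, $\mathbf z-\mathbf p=O(r)$ and $\mathbf a=O(r)$,
$$\begin{aligned}h_\beta(\mathbf z+\mathbf a)-g(\mathbf z)&=\nabla g(\mathbf p)\mathbf a+\delta(\mathbf z)+O(r|\mathbf a|),\\ g(\mathbf z+\mathbf a)-g(\mathbf z)&=\nabla g(\mathbf p)\mathbf a+O(r|\mathbf a|).\end{aligned}\tag{4}$$

We may assume $\Delta\ge N^{-\alpha}$, with $\alpha$ fixed in Step 2. Take $\xi$ from Lemma 3, and let $\mathbf b$ be the state at time $0$ of the bounded solution of (2). Then $|\mathbf b|\ge c_0\Delta$. Also $\mathbf b\in E^u$, since the forcing vanishes at negative times.

Let $p^1$ be $p^\xi$ delayed by $m$ steps, and let $p^2=0$. Enlarge $\Gamma$ to bound $\|D_0^{-1}\|$, and take $\lambda$ from Lemma 1. Let $\ell$ be the least integer with $\lambda^\ell\le r\Delta$, and put $L=2m+\ell$.

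*Step 2: Steering.* A *cell* is a dyadic cube meeting $I^n$ whose side is the largest power of two not exceeding $\Delta^2(B+1)^{-L}$.

From a given state in $I^n$, build a *steering word* of length $L$ along $p^i$ as follows. At step $s$, round the input that would produce $p^i_{s+n}$ to a dyadic grid. Use a spacing in $(\Delta/2,\Delta]$ for $s<2m$, and in $(r/2,r]$ afterwards. Under this word, trajectories from the same cell separate by at most $\Delta^2$. They all satisfy
$$|z_{s+n}-p^i_{s+n}|\le\begin{cases}\Delta,&0\le s<2m,\\ r,&2m\le s<L.\end{cases}\tag{5}$$
By Lemma 4, line 3 does not alter these inputs. The same construction for $h$ gives (5) with $z'-\beta$ in place of $z$.

Since $\ell=O(\log(1/\Delta))$, there is an exponent $\gamma$, depending on $m$ and $r$, for which $\varepsilon=\Delta^\gamma\le1/4$ has the following properties. Every steering word has probability at least $2\varepsilon$. There are at most $1/\varepsilon$ cells, each of side at least $\varepsilon$. Put $\alpha=1/(30\gamma)$, so that $N^{2/3}\le\varepsilon^{10}N$. Then (3) implies:

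(∗) If a cell contains $\mathbf z_t$ for $\nu\ge N^{2/3}/\varepsilon$ times $t\in\mathcal T(a,Y)$, then any given steering word follows at least $\varepsilon\nu$ of these times. The same holds for $\mathbf z'_t$.

Apply (∗) to a most visited cell, with empty $a$ and $Y\supset I$. At least $\varepsilon^2N/2$ visits are followed by its steering word along $p^2$. From now on, let $a$ be the last $\ell$ letters of that word, choose $[-2r,2r]\subset Y\subset[-3r,3r]$, and put $\mathcal T=\mathcal T(a,Y)$. All but at most $M$ of those visits give an element of $\mathcal T$ after $L$ steps. Thus
$$\#\mathcal T\ge\varepsilon^3N,\qquad|\mathbf z_s|\le4r\quad\text{for }t\in\mathcal T,\ t-\ell\le s\le t.\tag{6}$$

*Step 3: Displacement.* Consider sequences $z^i,w^i$ for $i=1,2$, with $z^i$ taking values in $I$. Suppose that $\mathbf z^1_0-\mathbf z^2_0=O(\Delta)$ and that, for $0\le s<2m$,
$$z^i_{s+n}-p^i_{s+n}=O(\Delta),\qquad\mathbf w^i_s=O(\Delta),\qquad(D_{p^i}w^i)_s=\delta(\mathbf z^i_s)+O(r\Delta).\tag{7}$$
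We claim that
$$|A^m(\mathbf w^1_0-\mathbf w^2_0)-\mathbf b|\le(C\lambda^m+C_mr)\Delta.\tag{8}$$

Let $\bar w^i$ be the bounded solution of $(D_{p^i}\bar w^i)_s=\delta(\mathbf p^i_s)$, so that $\bar{\mathbf w}^1_m=\mathbf b$ and $\bar w^2=0$. Replace $w^i$ by zero outside $[0,2m+n)$. Then $D_{p^i}(w^i-\bar w^i)$ is $O(\Delta)$ everywhere. It is $O(r\Delta)$ on $[n,2m)$, because $\nabla\delta=O(r)$. Lemma 1 gives
$$\mathbf w^i_m-\bar{\mathbf w}^i_m=O\big((\lambda^m+r)\Delta\big).$$
For $0\le s<m$, we have $\mathbf p^i_s=\mathbf 0$ and $\mathbf z^1_s-\mathbf z^2_s=O(\Delta)$. Hence $\mathbf w^1_{s+1}-\mathbf w^2_{s+1}=A(\mathbf w^1_s-\mathbf w^2_s)+O(r\Delta)$, and (8) follows.

*Step 4: Drift.* Let $t_1\in\mathcal T$ be followed by a word steering the cell of $\mathbf z_{t_1}$ along $p^1$ under $g$. Let $t_2\in\mathcal T$ be followed by a word steering the cell of $\mathbf z'_{t_2}$ along $p^2$ under $h$. Suppose that $\mathbf z'_{t_1}$ and $\mathbf z'_{t_2}$ share a cell.

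Put $z^i_s=z_{t_i+s}$ and $w^i_s=w_{t_i+s}$. By (5) and (6), for $-\ell\le s<L$ the state $\mathbf z^i_s$ is within $O(r)$ of $\mathbf p^i_s$ and within $\Delta$ of $J^n$. By (4), Lemma 1 applies with $\phi_s=2\Delta$ on this range and $\phi_s=C$ elsewhere. It gives $\mathbf w^i_s=O(\Delta)$ for $0\le s\le2m$. Moreover,
$$\mathbf z_{t_2}-\mathbf z_{t_1}=\mathbf w^1_0-\mathbf w^2_0+O(\Delta^2).$$
So the hypotheses of Step 3 hold. Define $V(\mathbf z)=\mathbf b^{\mathsf T}A^m\mathbf z/(\mathbf b^{\mathsf T}\mathbf b)^{1/2}$, and evaluate it on cells at their centers. For large $m$ and small $r$, (8) shows that $V$ is larger on the cell of $\mathbf z_{t_2}$ than on that of $\mathbf z_{t_1}$ by at least $c_0\Delta/2$.

Now let a cell contain $\mathbf z_t$ for $\nu\ge\varepsilon^{-3}N^{2/3}$ times in $\mathcal T$. By (∗), at least $\varepsilon\nu$ of them qualify as $t_1$. For at least $\varepsilon^2\nu$ of these, $\mathbf z'_t$ lies in one common cell. Applying (∗) to the candidate gives at least $\varepsilon^3\nu$ matching times $t_2$. For at least $\varepsilon^4\nu$ of those, $\mathbf z_t$ lies in one new cell, on which $V$ has increased by $c_0\Delta/2$.

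By (6), we can start with $\nu\ge\varepsilon^4N$. Since $V$ is bounded on the cells, there are at most $C_m/\Delta$ rounds. Therefore $\varepsilon^{7+4C_m/\Delta}N\le N^{2/3}$. Thus $\log N$ is at most a constant times $\Delta^{-1}\log(1/\Delta)$, which proves the first bound.

*Step 5: One unstable mode.* Let $k=1$, with unstable eigenvalue $\Lambda$. Let $e^i$ be the homogeneous solution along $p^i$ with $e^i_s=\pm\Lambda^s$ for $s<n$. Normalize the left eigenvector $\psi$ by $\psi\mathbf e^i_0=1$. Since $\mathbf b\in E^u$, we can choose the common sign so that, for large $m$ and small $r$, (8) implies
$$\psi(\mathbf w^1_0-\mathbf w^2_0)\ge c_m\Delta.\tag{9}$$

Put $\rho=\sqrt r\,\Delta$. We first show that deviations keep their side. Suppose that $\|d\|\le C$, that $\psi\mathbf d_0\ge\rho/2$, and that
$$(D_{p^i}d)_s=O(r|\mathbf d_s|+r\Delta)\quad\text{for }-\ell\le s<\tau.\tag{10}$$
We claim that, for $0\le s\le\tau$,
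$$|\mathbf d_s|\ge c\lambda^{-s}\rho,\qquad\angle(\mathbf d_s,\mathbf e^i_s)=O(\sqrt r).\tag{11}$$

To see this, set $d$ to zero after index $s+n-1$. Lemma 1 centered at $0$ gives $|\mathbf d_0|\le C(\lambda^s|\mathbf d_s|+r\Delta)$, which proves the first part. Centered at $s$, it gives $\lambda^{s-j}|\mathbf d_j|\le C|\mathbf d_s|$ for $j\le s$.

Let $d^\circ$ be the bounded solution with forcing $(D_{p^i}d)_j$ for $j<s$ and zero forcing afterwards. By (10) and Lemma 1, $\mathbf d^\circ_s=O(\sqrt r|\mathbf d_s|)$. Before time $s$, the sequence $d-d^\circ$ is a bounded homogeneous solution, so $\mathbf d_s-\mathbf d^\circ_s$ is a multiple of $\mathbf e^i_s$. This multiple is positive at $s=0$. It stays positive because $\mathbf d_{s+1}=A(\mathbf p^i_s)\mathbf d_s+O(\sqrt r|\mathbf d_s|)$ with uniformly invertible matrices. This proves (11).

Choose a cell $X$ containing $\mathbf z_t$ for at least $\varepsilon^4N$ times in $\mathcal T$. Let $t_0$ be one of them, and put $\psi_0=\psi\mathbf z_{t_0}$. Define two reference sequences by
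$$z^i_s=z_{t_0+s}+(-1)^i\rho\,e^i_s,\qquad-\ell\le s<n,$$
and continue each for $L$ steps under $g$ with its steering word $a^i$ along $p^i$. By (4), on $[-\ell,0)$ they obey (1) with the inputs $a$, up to errors $O(r\Delta)$. Let $w^i$ be the bounded solution of $(D_{p^i}w^i)_s=\delta(\mathbf z^i_s)$. Step 3 applies, so (9) holds.

For $t\in\mathcal T$, we claim:
$$\begin{aligned}&t\text{ followed by }a^1,\ \ \psi\mathbf z_t\ge\psi_0-\rho/2&&\Longrightarrow\quad\psi(\mathbf z'_t-\beta\mathbf 1)\ge\psi_0+\psi\mathbf w^1_0-2\rho,\\ &t\text{ followed by }a^2,\ \ \psi\mathbf z_t\le\psi_0+\rho/2&&\Longrightarrow\quad\psi(\mathbf z'_t-\beta\mathbf 1)\le\psi_0+\psi\mathbf w^2_0+2\rho.\end{aligned}\tag{12}$$
The two lines are symmetric, so we prove the first. Put
$$d_s=z_{t+s}-z^1_s,\qquad d'_s=z'_{t+s}-\beta-z^1_s-w^1_s.$$
Then $d'-d=O(r^2)$ and $\psi\mathbf d_0\ge\rho/2$. Let $\tau$ be the first $s\in[0,L]$ with $|\mathbf d_s|\ge r$, or $L$ if there is none. Before $\tau$, line 3 does not alter the inputs. By (4), both $d$ and $d'$ therefore satisfy (10).

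Since $\lambda^{-L}\rho\ge r^{-1/2}$, (11) gives $|\mathbf d_\tau|\ge r$ in either case. If $\psi\mathbf d'_0\le-\rho/2$, then (11) for $d$ and $-d'$ would make $\mathbf d_\tau$ and $\mathbf d'_\tau$ nearly opposite. This contradicts $d'-d=O(r^2)$, and (12) follows.

Let $S_1,S_2$ be the unions of the cells meeting $\{\psi\mathbf z\ge\psi_0\}$ and $\{\psi\mathbf z\le\psi_0\}$. They cover $I^n$, and both contain $X$. Let $S'_1,S'_2$ be the unions of the cells meeting the two half-spaces on the right of (12). By (9), these are disjoint for small $r$. Summing (3) over cells for both trajectories and using (12) gives
$$\#\{t\in\mathcal T:\mathbf z_t\in S_i\}\le\#\{t\in\mathcal T:\mathbf z'_t\in S'_i\}+\varepsilon^{-2}N^{2/3},\qquad i=1,2.$$
Adding the two inequalities yields $\varepsilon^4N\le2\varepsilon^{-2}N^{2/3}\le2\varepsilon^8N$, which is false. Hence $\Delta<N^{-\alpha}$.

*Step 6: Other true systems.* If the data come from another admissible $\tilde g$, then $\nabla\tilde g-\nabla g=O(r)$ on $I^n$. Keep $A$, $D_p$ and $\nabla g(\mathbf p)$ as they are, and replace $g$ by $\tilde g$ elsewhere. The construction of $\beta$ and the estimates (4) remain valid, so the proof is unchanged. ∎

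**Remark 1.** Algorithm 1 does not depend on $N$, so the Borel–Cantelli lemma gives almost sure convergence. The theorem concerns the model error only. Sensor noise still acts directly on any feedback loop.

### 3.3 Systems with an Error Floor

We now identify the obstruction on ranges where every motion is hyperbolic.

**Assumption 4.** On a bounded open interval $\mathbb I\ni0$, we have $\partial_0g\ne0$ on $\mathbb I^n$ and $\|D_p^{-1}\|\le\Gamma$ for all $p\in\mathbb I^{\mathbb Z}$.

This holds on every short enough interval around a hyperbolic operating point with invertible $A$. By Lemma 1, homogeneous solutions that are bounded for $s\ge0$ then satisfy
$$|\mathbf w_s|\le C\lambda^s|\mathbf w_0|.\tag{13}$$

**Definition 3.** A *stable output stage* is a function $R\in C^2(\mathbb I^q)$, with $1\le q\le n$, that has the following property. Along every $z\in\mathbb I^{\mathbb Z}$, each solution of
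$$w_{s+q}=\nabla R(z_s,\dots,z_{s+q-1})\cdot(w_s,\dots,w_{s+q-1}),\qquad s\ge0,$$
is bounded and satisfies $(D_zw)_s=0$ for $s\ge0$.

Put $\tilde u_s=z_{s+q}-R(z_s,\dots,z_{s+q-1})$. By the definition, deforming a trajectory segment with $\tilde u$ fixed leaves $u$ fixed. The system is thus locally a series connection $u\to\tilde u\to z$ with a stable second block. The next proof uses the classical link between invariant distributions and such connections [14].

**Lemma 6.** Under Assumption 4, a system without a stable output stage is amplifying on every sufficiently large compact interval $J\subset\mathbb I$.

*Proof.* Let $\mathcal N(\mathbf z)$ consist of the $\mathbf w_0$ whose homogeneous solution is bounded for $s\ge0$ along every $p\in\mathbb I^{\mathbb Z}$ with $\mathbf p_0=\mathbf z$. Since (13) can be checked on finite segments, eventually zero sequences $p$ suffice. If $\mathcal N(\mathbf 0)=\{0\}$, finitely many spaces $E(\zeta)$ have trivial intersection. All paths are regular, so the conclusion follows. We therefore assume $\mathcal N(\mathbf 0)\ne\{0\}$ and construct a stage.

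The invertible matrix $A(\mathbf z)$ maps $\mathcal N(\mathbf z)$ into $\mathcal N(\mathbf z^+)$ for every successor $\mathbf z^+$. Each state can be reached from every other, so these spaces have a common dimension $q\ge1$ and the maps are onto. In particular, $\mathcal N$ is a $C^1$ distribution. If $q=n$, take $R=g$. Suppose now that $q<n$.

For two vector fields in $\mathcal N$, the bracket modulo $\mathcal N$ depends bilinearly on their values at the point and is transported by the dynamics. Along an eventually zero $p$, both vectors decay by (13). The solution starting at their bracket therefore approaches $\mathcal N(\mathbf 0)\subset E^s$, so it is bounded. Hence $\mathcal N$ is involutive. By the Frobenius theorem [15], it is locally tangent to the fibers of a $C^1$ submersion $\pi$. We call these fibers leaves.

For $j\le n$, let $H_j\subset\mathbb R^j$ be the set of $(w_0,\dots,w_{j-1})$ over the solutions in $\mathcal N$ along $z$. It is determined by $\mathbf z_0$, and also by $\mathbf z_{j-n-1}$. It therefore depends only on $z_0,\dots,z_{j-2}$. In particular $H_1=\mathbb R$, since otherwise shifting time would make all these solutions vanish.

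Let $j\le q$ be maximal such that $H_j=\mathbb R^j$ for all $z$. The set $\Sigma\subset\mathbb I^j$ where $H_{j+1}\ne\mathbb R^{j+1}$ is nonempty and closed. We show that it is open. With $\mathbf z_{j+1-n}$ fixed, the inputs $u_{j+1-n},\dots,u_{-1}$ move exactly the coordinates $j+1,\dots,n-1$ of $\mathbf z_0$. Thus $H_{j+1}\ne\mathbb R^{j+1}$ if and only if the map from these inputs to $\pi(\mathbf z_0)$ is not a submersion. Sliding $\mathbf z_{j+1-n}$ slightly along its leaf does not change this map. It does move $(z_0,\dots,z_{j-1})$ over a neighborhood, because $H_j=\mathbb R^j$. So $\Sigma=\mathbb I^j$.

All solutions in $\mathcal N$ therefore obey $w_j=\sum_{i<j}R_i(z_0,\dots,z_{j-1})w_i$ and its time shifts, with $C^1$ coefficients $R_i$. This forces $j=q$. The form $\mathrm dz_q-\sum_iR_i\,\mathrm dz_i$ annihilates $\mathcal N$, so by involutivity its differential vanishes on $\mathcal N$. Since $H_q=\mathbb R^q$, we obtain $\partial_iR_l=\partial_lR_i$. Hence $R_i=\partial_iR$ for some $R$, which is a stable output stage. ∎

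**Theorem 2.** Let Assumption 4 hold, and let $J\subset I\subset\mathbb I$ be compact intervals with $0$ in the interior of $J$. Let $\mathcal F$ contain all functions obeying the derivative bounds of Assumption 1, and let $g$ obey them with a constant smaller than $B$. Take $\mu=g$, $\hat{\mathbf z}_0=\mathbf 0$ and $\eta=\bar v$. Consider any safe experiment and any estimator, and suppose that

(a) $g$ has a stable output stage, or

(b) the experiment is deterministic.

There is $c>0$, depending only on $g,B,I,J$, such that for all small $\bar v$ there are two systems, with initial states and noise satisfying Assumptions 1–3, with the following property. For every $N$, the error on at least one of them is at least $c\bar v$ with probability at least $1/2$.

*Proof.* Let $x_-,x_+$ lie at one quarter and three quarters of $J$. Let $q$ be the order of the stage in case (a), and let $q=n$ in case (b). Take a smooth compactly supported $\chi$ on $\mathbb R^q$ with $\chi(x_+\mathbf 1)=1$ that vanishes whenever an argument equals $x_-$. Let $z$ be the trajectory of $g$ from $\mathbf 0$ with zero noise.

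For small $\varepsilon$, we construct $h$ and a trajectory $z'$ of $h$ with the same inputs, such that $h-g$ and $z'-z$ are $O(\varepsilon)$.

In case (b), put $h=g+\varepsilon\chi$ and extend $z$ by zero to negative times. The map
$$w\mapsto D_z^{-1}\big[h(\mathbf z_s+\mathbf w_s)-g(\mathbf z_s)-\nabla g(\mathbf z_s)\mathbf w_s\big]_s$$
is a contraction of a ball of radius $O(\varepsilon)$. Its fixed point gives $z'=z+w$.

In case (a), put $R'=R+\varepsilon\chi$. Call two sequences *linked* if their first $q$ entries agree and
$$z'_{s+q}-R'(z'_s,\dots,z'_{s+q-1})=z_{s+q}-R(z_s,\dots,z_{s+q-1}).$$
For $\mathbf z'$ near $I^n$, let $\mathbf z$ be the vector linked to it, and define
$$h(\mathbf z')=g(\mathbf z)+R'(z'_{n-q},\dots,z'_{n-1})-R(z_{n-q},\dots,z_{n-1}).$$
Glue $h$ to $g$ outside a fixed neighborhood of $I^n$. Then $h-g=O(\varepsilon)$, and $h\to g$ in $C^2$ as $\varepsilon\to0$.

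Let $z'$ be linked to the whole trajectory $z$. The linearized stage is uniformly exponentially stable by (13), so variation of constants gives $z'-z=O(\varepsilon)$. The quantity $z'_{t+n}-h(\mathbf z'_t)$ is the $g$-input of the segment linked to $(z'_t,\dots,z'_{t+n})$. That segment is $O(\varepsilon)$-close to $(z_t,\dots,z_{t+n})$ and has the same $\tilde u$. Interpolating their first $q$ entries with $\tilde u$ fixed shows that both have the input $u_t$. So $z'$ is a trajectory of $h$.

In both cases, take $\varepsilon$ to be a small multiple of $\bar v$. Then $h$ with noise $z-z'$ is admissible and produces the same data as $g$ with zero noise. Assumption 3 holds because this noise and $\mathbf z'_0$ are deterministic in case (b) and depend only on past inputs in case (a).

Finally, $h=g$ at $\mathbf a=x_-\mathbf 1$, while $h=g+\varepsilon$ at the point $\mathbf a'$ obtained by changing the last $q$ entries to $x_+$. Suppose that one estimate has error below $\rho$ for both systems. Then some $|\beta|\le|J|/4$ gives $|g_\beta-h|<2\rho$ at $\mathbf a$ and $\mathbf a'$. Assumption 4 for constant sequences shows that $x\mapsto g(x\mathbf 1)-x$ has slope of modulus at least $1/\Gamma$. The point $\mathbf a$ thus gives $|\beta|\le2\Gamma\rho$, and $\mathbf a'$ gives $\varepsilon\le2\rho+2(B+1)\Gamma\rho$. So $\rho\ge c\bar v$, and the claim follows. ∎

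Combining Lemma 6 with the two theorems gives the characterization.

**Corollary 1.** In the setting of Theorem 2, let $J$ be sufficiently large in $\mathbb I$ and interior to $I$, and let $\bar v>0$ be sufficiently small. A safe experiment and an estimator whose error tends to zero almost surely, for all admissible systems, initial states and noise, exist if and only if $g$ has no stable output stage.

## 4 Example

Consider the discretized pendulum with $n=2$ and $f(\mathbf x)=x_2+(\kappa/T)\sin x_1$, where $0<\kappa<1$ and the angle is measured from the upright position. Then
$$g(z_0,z_1)=2z_1-z_0+\kappa\sin z_0,$$
and $\partial_0g\ne0$ everywhere. At an angle $\vartheta\in(0,\pi/2)$, the eigenvalues are $1\pm\sqrt{\kappa\cos\vartheta}$, so $k=1$. Moreover, $H_{\sigma\Lambda}=-\kappa\sin\vartheta\ne0$. For small enough $\eta$, Lemma 2 and Theorem 1 give a polynomial rate on any compact interval around $\vartheta$ in the interior of $I$. That interval may cover a full turn.

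In contrast, the linearized pendulum $g=2z_1-(1-\kappa)z_0$ has the stable output stage $R(z)=(1-\sqrt\kappa)z$. By Theorem 2, every method has a worst-case error of order at least $\bar v$ near this system. A change in its stable pole can be blamed on the sensor, and the nonlinearity is what prevents this for the pendulum.

## 5 Conclusion

For invertible integrator chains without process noise, one generic unstable operating point allows safe learning up to a sensor offset, given accurate prior information and small causal noise. On uniformly hyperbolic ranges, a stable output stage is the only obstruction, and randomization is necessary.

We do not claim that the estimator is computationally efficient or that the rates are optimal. Whether a polynomial rate holds with two or more unstable modes remains open.
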